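# When Empirical Bayes Selects the Number of Topics in the Latent Dirichlet Allocation Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyperparameters of Latent Dirichlet Allocation (LDA) can be chosen by maximizing the marginal likelihood, while the number of topics is normally chosen by a separate procedure. We give conditions under which the first choice settles the second. Suppose that $D$ documents of length $n$ are generated from an LDA model with a fixed number $K_0\ge2$ of topics and topic hyperparameter $\eta^0>1/K_0$. Suppose also that the vocabulary size satisfies $\log D\ll V\ll D$, and that $n$ lies between $(\log D)^{1+\kappa}$, for some $\kappa>0$, and a power of $D$. Fit $K$ topics with an arbitrary Dirichlet prior on the topic proportions, keeping $\eta$ and the total Dirichlet mass in fixed intervals around their true values. We prove that with probability tending to one, simultaneously for all $K\ge K_0$, every maximizer of the marginal likelihood has exactly $K_0$ nonzero Dirichlet parameters. No penalty, threshold or prior on $K$ is used. The exponent of $\log D$ cannot be taken below one: if $4\le n\le(\log D)^{1-\kappa}$, $V$ grows more slowly than every power of $D$, and the true Dirichlet parameters are distinct, then surplus topics are retained with probability at least $1/2-o(1)$.

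**Running Title:** Empirical Bayes and the Number of Topics

**Key words and phrases:** Empirical Bayes inference, latent Dirichlet allocation, marginal likelihood, model selection, overfitted models.

## 1 Introduction

The LDA model of Blei et al. (2003) explains a corpus through a small set of topics, each a probability distribution on a vocabulary of $V$ words. To use it, one must supply the number of topics $K$ and a hyperparameter $h=(\eta,\alpha)$, where $\alpha=(\alpha_1,\dots,\alpha_K)$. A corpus $w$ of $D$ documents, each of length $n$, is then generated in three stages.

1. The topics $\beta_1,\dots,\beta_K$, which form the rows of a matrix $\beta$, are drawn independently from $\mathrm{Dir}_V(\eta,\dots,\eta)$.
2. Independently, proportions $\theta_1,\dots,\theta_D$ are drawn from $\mathrm{Dir}_K(\alpha)$.
3. Each word of document $d$ receives a label $z_{di}$ drawn from $\theta_d$, and is drawn from the topic with that label.

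Write $P_h$ for the resulting law, $A=\sum_k\alpha_k$, and $(x)_j=x(x+1)\cdots(x+j-1)$. The marginal likelihood is

$$m(h)=P_h(w)=\sum_z\ \prod_{d=1}^D\frac{\prod_k(\alpha_k)_{n_{dk}}}{(A)_n}\ \prod_{k=1}^K\frac{\prod_v(\eta)_{\ell_{kv}}}{(V\eta)_{\ell_k}}. \tag{1.1}$$

Here $n_{dk}$ counts the words of document $d$ with label $k$, $\ell_{kv}$ counts the occurrences of word $v$ with label $k$, and $\ell_k=\sum_v\ell_{kv}$. Formula (1.1) extends continuously to $\alpha_k=0$, which deletes topic $k$.

George and Doss (2018) argue that $h$ should be chosen by maximizing $m$, and they develop a Monte Carlo method, with error margins, for locating the maximizer. They take $K$ as known. They view hyperparameter selection as a form of model selection, and they state informally that the maximizer should be near the truth in a large corpus. They also caution against an unrestricted $\alpha$ when $K$ is large. Wallach et al. (2009), on the other hand, found in experiments that an optimized asymmetric $\alpha$ makes LDA insensitive to surplus topics. This leads us to ask whether maximizing $m$ with too many topics recovers the correct model, including its dimension.

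Standard theory suggests that it does not. Empirical Bayes estimates can be exactly zero, a fact used by Tipping (2001). But in a regular problem, a parameter on the boundary is estimated to be off the boundary with a probability that does not vanish (Chernoff, 1954). In overfitted mixtures, suitable priors make the surplus weights small without making them zero (Rousseau and Mengersen, 2011; see Petrone et al., 2014, for empirical Bayes).

For LDA, contraction rates that allow overfitting are given by Nguyen (2015) and Do et al. (2025), and Wang (2019) obtains a worst-case rate of $D^{-1/4}$ when the topics may be degenerate. The number of topics can be estimated by dedicated methods, using the rank of a moment matrix (Anandkumar et al., 2012), anchor words (Bing et al., 2020), or a prior on $K$ (Chen and Doss, 2019). We know of no earlier theorem on the number of nonzero coordinates of the maximizer of (1.1).

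We show that the answer depends on how $n$ compares with $\log D$. Our setting is a corpus generated by the model, with a fixed number $K_0$ of topics, $K_0\eta^0>1$, and a growing vocabulary. Theorem 1 gives exact selection, uniformly in $K$, for $n$ between $(\log D)^{1+\kappa}$ and a power of $D$, when $\log D\ll V\ll D$. Theorem 2 shows that exact selection fails for $4\le n\le(\log D)^{1-\kappa}$, when $\log V=o(\log D)$ and the true Dirichlet parameters are distinct.

The reason for the threshold is as follows. A surplus topic with a small parameter $a$ enters about $aD\log n$ documents. The number of words it takes in such a document is spread evenly, on a logarithmic scale, between $1$ and $n$. If it takes far fewer than $(n\log D)^{1/2}$ words, the change cannot be noticed among $D$ documents, and the fit does not improve. If it takes far more, it creates an outlying document of a kind that the observed corpus does not contain. For $n\ge(\log D)^{1+\kappa}$ the second case occupies a fixed fraction of the logarithmic scale, so every use of a surplus topic wastes probability.

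Section 2 states the results. Section 3 represents $m(h)$ as a mixture in which the surplus parameters appear only in the weights. Section 4 constructs a set of typical corpora, and Section 5 combines these two ingredients to prove Theorem 1. Section 6 discusses limitations, and the Appendix contains the remaining proofs.

## 2 The Maximizer of the Marginal Likelihood When There Are Too Many Topics

Fix $0<\eta_L<\eta_U<\infty$ and $0<A_L<A_U<\infty$, and let

$$\mathcal H_K=\{(\eta,\alpha):\ \eta\in[\eta_L,\eta_U],\ \alpha\in[0,\infty)^K,\ A\in[A_L,A_U]\},\qquad \mathcal H=\bigcup_K\mathcal H_K .$$

The function $m$ attains its maximum on each $\mathcal H_K$. It is symmetric in the coordinates of $\alpha$, so we list them in decreasing order and append zeros when needed. The corpus has law $P_{h^0}$, where $h^0=(\eta^0,\alpha^0)$ has $K_0$ topics. We write

$$\alpha'=(\alpha_1,\dots,\alpha_{K_0}),\qquad A'=\sum_{k\le K_0}\alpha_k,\qquad a=A-A',\qquad \hat m=\max_{\mathcal H_{K_0}}m .$$

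The first $K_0$ topics are called *main* and the others *surplus*. Limits are taken as $D\to\infty$, with $n$ and $V$ depending on $D$.

### 2.1 Exact Selection for Long Documents

We use the following conditions.

- **C1** The quantities $K_0\ge2$, $\alpha^0\in(0,\infty)^{K_0}$ and $\eta^0\in[\eta_L,\eta_U]$ are fixed, $A_L<\sum_k\alpha^0_k<A_U$, and $K_0\eta^0>1$.
- **C2** $V/\log D\to\infty$ and $V/D\to0$.
- **C3** For some $\kappa>0$, $(\log D)^{1+\kappa}\le n\le D^{1/\kappa}$.

**Theorem 1** *Assume C1–C3. Then:*

1. *There is a constant $c>0$ such that, with probability tending to one,*
$$m(h)\le\big(1-c\min\{1,\,aD\log n\}\big)\,\hat m\qquad\text{for all }h\in\mathcal H .$$
2. *With probability tending to one, for all $K\ge K_0$, every maximizer of $m$ over $\mathcal H_K$ has exactly $K_0$ nonzero coordinates $\alpha_k$.*
3. *Uniformly over $K\ge K_0$ and over the maximizers $(\hat\eta,\hat\alpha)$,*
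$$\|\hat\alpha-\alpha^0\|_1=O_P(D^{-1/2}),\qquad |\hat\eta-\eta^0|=O_P(V^{-1/2}).$$

**Remark 1** On the event in Part 2, the maximizers over $\mathcal H_K$ are precisely those over $\mathcal H_{K_0}$. The empirical Bayes posterior is therefore identical to the one obtained by a user who is told $K_0$. The rates in Part 3 are those one would have if the $\theta_d$'s and the topics were observed.

**Remark 2** There is no upper bound on $K$, which may exceed the number of words in the corpus. The caution of George and Doss (2018) remains relevant when the true number of topics is large. Under C1–C3, however, surplus coordinates carry no asymptotic statistical cost.

### 2.2 Failure for Short Documents

**Theorem 2** *Assume C1, and suppose that the coordinates of $\alpha^0$ are distinct. Suppose also that $V\to\infty$, $\log V=o(\log D)$, $n\ge4$, and $n\log n=o(\log D)$. Then with probability at least $1/2-o(1)$, for all $K>K_0$, every maximizer of $m$ over $\mathcal H_K$ has more than $K_0$ nonzero coordinates $\alpha_k$.*

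Both theorems cover vocabularies with $\log D\ll V\le D^{o(1)}$. In that range, and for distinct $\alpha^0_k$, they place the transition at $n=(\log D)^{1+o(1)}$.

In what follows, $c$ and $C$ are positive constants that may change from line to line and do not depend on $D,n,V,K$ or $h$. Inequalities are asserted for large $D$. A quantity is *negligible* if it is $O(D^{-j})$ for every $j$. Under C2, $e^{-cV}$ is negligible. Conditions C1–C3 are in force everywhere except in Section A.3.

## 3 A Mixture Representation of the Marginal Likelihood

### 3.1 Tables and Patterns

We use the table representation familiar from Teh et al. (2006). It rests on the identity $(x)_j=\sum_\pi x^{|\pi|}\prod_{t\in\pi}(|t|-1)!$, where $\pi$ ranges over the partitions of a set of size $j$. Applying this to the factors $(\alpha_k)_{n_{dk}}$ with $k>K_0$ in (1.1) divides the surplus words into blocks, called *tables*.

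An *arrangement* specifies, in each document, a collection of disjoint tables. A *configuration* is an arrangement together with a grouping of all its tables into unlabelled classes, the tables of a class sharing a topic. Its *pattern* $\lambda=(\lambda_1\ge\dots\ge\lambda_l)$ lists the numbers of tables in the classes. Thus $\lambda$ is an integer partition of the number of tables $S=|\lambda|$.

Let $N_d$ be the number of surplus words in document $d$. The probability of a configuration is

$$\prod_d\frac{(A')_{n-N_d}}{(A)_n}\ \prod_{\text{tables }t}(|t|-1)!\ \sum_{\substack{k_1,\dots,k_l>K_0\\ \text{distinct}}}\ \prod_{i=1}^l\alpha_{k_i}^{\lambda_i}. \tag{3.1}$$

The last factor depends on the configuration only through $\lambda$. Hence the conditional law given $\lambda$, which we denote by $P_{\lambda,\eta,\alpha'}$, does not involve the surplus coordinates. It can be described as follows.

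1. Draw an arrangement with $S$ tables, with probability proportional to the weight $\prod_d\{(A')_{n-N_d}/(A')_n\}\prod_t(|t|-1)!$. Group the tables uniformly at random, subject to the pattern $\lambda$.
2. Independently, draw a matrix $B$ of $K_0$ main topics and one further topic for each class, all from $\mathrm{Dir}_V(\eta,\dots,\eta)$. Draw $\theta_1,\dots,\theta_D$ from $\mathrm{Dir}(\alpha')$. Call all these variables $\psi$.
3. Draw the words on a table from the topic of its class, and the other words of document $d$ from $\theta_dB$.

Let $M_\lambda(\eta,\alpha')$ be the probability of $w$ under this law. Then

$$m(h)=\sum_\lambda P_h(\lambda)\,M_\lambda(\eta,\alpha'),\qquad M_\emptyset(\eta,\alpha')=m(\eta,\alpha'). \tag{3.2}$$

Let $Z_S$ be the total weight of the arrangements with $S$ tables. Since the probabilities (3.1) sum to one,

$$\sum_SZ_Sa^S=\prod_{i=0}^{n-1}\Big(1+\frac a{A'+i}\Big)^D,\qquad P_h(S=j)\propto Z_ja^j. \tag{3.3}$$

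So $S$ is distributed as a sum of independent Bernoulli variables, $D$ of them having mean $a/(A+i)$ for each $0\le i<n$. Put $\Lambda=\sum_{i=0}^{n-1}(A'+i)^{-1}=\log n+O(1)$. Then

$$\binom DS\Lambda^S\le Z_S\le\frac{(D\Lambda)^S}{S!}. \tag{3.4}$$

The left side is the weight of the *simple* arrangements, those with at most one table in each document.

### 3.2 The Sizes of the Tables

Let $N^*=(n\log D)^{1/2}\log n$, and call document $d$ *heavy* if $N_d\ge N^*$. By C3 we can fix $\rho\in(1/2,1)$ with $\limsup\,\log N^*/\log n<\rho$.

The *reference law* on arrangements chooses $S$ distinct documents uniformly and puts one table in each. The table sizes are independent, with probabilities $g_j\propto1/j$ on $1\le j<N^*$, and the positions are uniform.

**Lemma 1** *The following hold uniformly for $A'$ in a compact subset of $(0,\infty)$.*

1. *If $S=O(\log^2D)$, the $P_{\lambda,\eta,\alpha'}$-probability that no document is heavy is at most $\rho^S$.*
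2. *If $S\ge1$ is fixed, the arrangement is simple with probability $1-O(1/D)$. Its law, restricted to simple arrangements with no heavy document, is at most $\rho$ times the reference law.*

**Proof** In one document, the ordered lists of $s$ tables with sizes $j_1,\dots,j_s$ have total weight

$$\frac1{j_1\cdots j_s}\prod_{i=1}^{N}\frac{n-i+1}{A'+n-i},\qquad N=j_1+\dots+j_s .$$

For $N<N^*=o(n)$, the product over $i$ is $1+o(1)$ uniformly. Dividing by $s!$ and multiplying generating functions over documents, we find that the arrangements with no heavy document have weight at most $\{(1+o(1))D\log N^*\}^S/S!$. The two bounds in (3.4) have ratio $1-O(S^2/D)$. This proves Part 1 and the first assertion of Part 2.

The same formula with $s=1$ shows that the restricted law is $(1+o(1))(\log N^*/\log n)^S$ times the reference law. $\square$

## 4 Construction of a Set of Typical Corpora

This section defines a set $E$ of corpora that is likely under $h^0$ and unlikely when a surplus topic is visibly used. The set is needed only for the proof, so it may depend on $h^0$.

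### 4.1 Regular Topics

Let $u$ be the uniform distribution on the vocabulary. A $\mathrm{Beta}(s,t)$ variable is sub-Gaussian with variance proxy $1/\{4(s+t+1)\}$ (Marchal and Arbel, 2017). Every $f\in[0,1]^V$ is a convex combination of indicators. Jensen's inequality therefore gives, for a topic $b$ drawn from the prior,

$$P\big(|f\cdot(b-u)|>t\big)\le2e^{-2V\eta t^2}. \tag{4.1}$$

For distributions $b$ and $x$ on the vocabulary, define

$$\varphi_b(x)=\sum_v(x_v-1/V)\min(Vb_v,1).$$

This is affine in $x$, and $\varphi_b(b)=V^{-1}\sum_v(1-Vb_v)_+^2$. For a matrix $B$, let $\varphi_B(x)$ be the vector of the values $\varphi_b(x)$ over its rows $b$.

Represent a random topic by normalized $\mathrm{Gamma}(\eta)$ variables. Outside an event of probability $e^{-cV}$, their sum exceeds $V\eta/2$ and a fixed positive fraction of them are below $\eta/4$. So there is a $\gamma>0$ with $P(\varphi_b(b)<\gamma)\le e^{-cV}$ for all $\eta\in[\eta_L,\eta_U]$.

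Put $\gamma_0=\gamma/(2K_0)$. Section A.2 specifies an integer $J>K_0$ that depends only on $K_0$, $\gamma_0$ and the bounds defining $\mathcal H$. Put $\delta=\gamma/(100J)$. Call $b$ *diffuse* if it gives mass at most $\delta$ to every set of at most $\delta'V$ words. By (4.1) and a union bound, we can fix $\delta'\in(0,\delta/2)$ so that a random topic is diffuse with probability at least $1-e^{-cV}$.

A matrix with at most $J$ rows is *regular* if each row $b$ is diffuse and has $\varphi_b(b)\ge\gamma$, and $|\varphi_b(b')|\le\delta$ for any two different rows. A matrix drawn from the prior is regular with probability at least $1-e^{-cV}$.

### 4.2 The Set $E$

For laws $P,Q$ of a random word distribution $x$, let $\Delta(P,Q)$ be the supremum over $f\in[0,1]^V$ of the Wasserstein-1 distance between the two laws of $f\cdot x$. Let $\mathcal P(\alpha,\beta)$ be the law of $\theta\beta$ when $\theta\sim\mathrm{Dir}(\alpha)$. Put $\epsilon_0=\min_k\alpha^0_k/4$, and let $\epsilon$ be given by Lemma 2 of the Appendix.

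The *training block* consists of the first $\lfloor n/2\rfloor$ words of each document $d\le D/2$. Let $\hat P$ be the empirical law of the word frequency vectors of these half documents. For every $d$, let $\hat x_d$ be the frequency vector of the last $\lceil n/2\rceil$ words of document $d$.

Given $L\ge1$, let $E$ be the set of corpora with the following five properties.

- **E1** There is a regular matrix $\hat B$ with $K_0$ rows such that $\Delta(\hat P,\mathcal P(\alpha^0,\hat B))\le\epsilon$. We fix a choice of $\hat B$ that depends only on the training block.
- **E2** For every $d$, the average of the coordinates of $\varphi_{\hat B}(\hat x_d)$ is at least $\gamma_0$. This average has the form $\hat f\cdot(\hat x_d-u)$ with $\hat f\in[0,1]^V$.
- **E3** All the points $\varphi_{\hat B}(\hat x_d)$ lie within $\tau=(\log D\,\log n/n)^{1/2}$ of a single affine hyperplane in $\mathbb R^{K_0}$.
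- **E4** $\|\hat T-T(\alpha^0,y)\|\le LD^{-1/2}$ for some $y\in\mathcal Y$.
- **E5** $|W-\omega(\eta^0,\alpha^0)|\le LV^{-1/2}$.

The notation in E4 is as follows. Put $r=K_0-1$. For $y=(y_1,\dots,y_{K_0})$ with $y_k\in[-1,1]^r$, let $T(\alpha,y)=\mathbb E\,(1,\sum_k\theta_ky_k)^{\otimes4}$, where $\theta\sim\mathrm{Dir}(\alpha)$. The set $\mathcal Y$ consists of those $y$ with $|\det(y_k-y_{K_0})_{k\le r}|\ge(\gamma/2)^r$, and it is invariant under relabelling. Let $Y(x)$ be the first $r$ coordinates of $\varphi_{\hat B}(x)$, and identify a word with its point mass. Then $\hat T$ is the average over $d>D/2$ of $\bigotimes_{i=1}^4(1,Y(w_{di}))$.

In E5, $W=V\|\hat\mu\|_2^2-V/D$, where $\hat\mu$ is the empirical distribution of the first words of the $D$ documents. Also $\omega(\eta,\alpha')=1+\|\alpha'/A'\|_2^2/\eta$.

The next result is proved in Section A.2. It uses the quantity

$$\Phi(\alpha)=\sum_{k>K_0}\min(D\alpha_k,V).$$

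**Proposition 1**

1. *$\liminf P_{h^0}(E)\ge1-C/L^2$.*
2. *For all $h\in\mathcal H$, $P_h(E)\le Ce^{-c\Phi(\alpha)}$. If $\|\alpha'-\alpha^0\|_1>\epsilon_0$, then also $P_h(E)\le Ce^{-cV}$.*
3. *Let $S=|\lambda|=O(\log^2D)$, $\eta\in[\eta_L,\eta_U]$ and $\|\alpha'-\alpha^0\|_1\le2\epsilon_0$, with $\alpha'$ not necessarily sorted. Put $s=D^{1/2}\|\mathrm{sort}(\alpha')-\alpha^0\|_1$ and $t=V^{1/2}|\eta-\eta^0|$. Then, uniformly, $P_{\lambda,\eta,\alpha'}(E,\text{ some document is heavy})$ is negligible, and*
$$P_{\lambda,\eta,\alpha'}(E)\le C_L\min\{\rho^S,\ e^{-cs^2},\ (1+t)^{-2}\}+\text{a negligible term},$$
*where the constant $C_L$ may depend on $L$.*

## 5 Comparison of the Marginal Likelihoods

Here we prove Theorem 1. For a nonnegative function $G$ of the corpus, call $\sum_{w\in E}G(w)$ the *mass* of $G$. Because $m(h^0)$ is the true probability of the corpus,

$$P_{h^0}\big(E,\ G\ge\xi\,m(h^0)\big)\le\xi^{-1}\,\mathrm{mass}(G)\qquad(\xi>0). \tag{5.1}$$

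We apply this to suprema of likelihoods, whose sums go back to Shtarkov (1987). The summation over patterns in Section 5.1 adapts the analysis of profile maximum likelihood by Acharya et al. (2017).

### 5.1 Reduction to a Small Surplus Mass

Let $\mathcal R$ be the set of $\alpha$ with $\|\alpha'-\alpha^0\|_1>\epsilon_0$ or $aD>C_1\log D$. Let $G_1=\sup\{m(h):h\in\mathcal H,\ \alpha\in\mathcal R\}$. We show that its mass tends to zero if $C_1$ is large.

Apply the construction of Section 3.1 to all topics, and let $\sigma$ be the pattern of all the tables. Given $\sigma$, the law of the corpus depends only on $\eta$. For a small constant $\iota>0$, put

$$U(\sigma)=\prod_i\min\{e^{\iota\sigma_i/\log n},\ nD\}.$$

The parts of $\sigma$ are at most $nD$, so

$$\sum_\sigma U(\sigma)^{-1}\le\Big(1-\frac1{nD}\Big)^{-nD}\prod_{j\ge1}\big(1-e^{-\iota j/\log n}\big)^{-1}\le4\,n^{\pi^2/(6\iota)} .$$

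We next bound $\mathbb E_hU^2$. Each main topic contributes a factor of at most $(nD)^2$. So does each surplus topic with $D\alpha_k>V$, and there are at most $\Phi(\alpha)/V$ of these. The remaining topics have total parameter at most $\Phi(\alpha)/D$. Applying the Bernoulli representation following (3.3) to their tables, we obtain

$$\mathbb E_hU^2\le(nD)^{2K_0}\exp\big\{\big(2\log(nD)/V+C\iota\big)\Phi(\alpha)\big\}.$$

By C2, C3 and Part 2 of Proposition 1, we can fix $\iota$ so that $\mathbb E_hU^2\cdot P_h(E)^{1/2}\le D^C$ for all $h\in\mathcal H$. For fixed $\eta$, the Cauchy–Schwarz inequality now gives

$$\sum_{w\in E}\sup_{\alpha\in\mathcal R}m(h)\le\sum_\sigma\sup_{\alpha\in\mathcal R}P_h(\sigma,E)\le\sum_\sigma U(\sigma)^{-1}\sup_{\alpha\in\mathcal R}\mathbb E_h[U1_E]\le D^C\sup_{\alpha\in\mathcal R}P_h(E)^{1/4}.$$

By (1.1), $|\partial_\eta\log m|\le nD/\eta_L$. A grid of mesh $1/(nD)$ therefore handles the supremum over $\eta$ at the cost of another factor $D^C$.

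Finally, $\Phi(\alpha)\ge\min(aD,V)$. So Proposition 1 gives $P_h(E)\le CD^{-cC_1}$ on $\mathcal R$. None of the constants depends on $C_1$, and we fix $C_1$ so large that $\mathrm{mass}(G_1)\to0$.

### 5.2 Reduction to Finitely Many Patterns

From now on $\alpha\notin\mathcal R$, so that $aD\Lambda=O(\log^2D)$. By (3.3) and (3.4), for $\lambda\ne\emptyset$,

$$P_h(\lambda)\le P_h(S=1)\,(aD\Lambda)^{|\lambda|-1}/|\lambda|!\,.$$

Choose $C_2$ so that this is at most $e^{-|\lambda|}P_h(S\ge1)$ whenever $|\lambda|>C_2\log^2D$. Such patterns contribute at most $P_h(S\ge1)\,G_2$ to (3.2), where

$$G_2=\sum_{|\lambda|>C_2\log^2D}e^{-|\lambda|}\sup_{\eta,\alpha'}M_\lambda(\eta,\alpha').$$

Writing $M_\lambda$ as a sum over labels, as in (1.1), shows that its logarithmic derivatives are $O(nD)$. By a grid argument, each supremum has mass at most $D^C$. The integer $S$ has at most $e^{3\sqrt S}$ partitions, so $\mathrm{mass}(G_2)\to0$.

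For the other patterns, cover the range of $(\eta,\alpha')$ by a grid of *cells*, with side of order $V^{-1/2}$ in $\eta$ and side $D^{-1/2}$ in each $\alpha_k$. We claim that for each cell $Q$ and each $\lambda$ with $S\le C_2\log^2D$, there is a set $\Gamma\subset Q$ of at most $C(S+1)$ points such that

$$P_{\lambda,\eta,\alpha'}\le C\sum_{(\tilde\eta,\tilde\alpha)\in\Gamma}P_{\lambda,\tilde\eta,\tilde\alpha}\qquad\text{for all }(\eta,\alpha')\in Q. \tag{5.2}$$

This is an inequality between joint laws of $\psi$, the configuration and the corpus.

To see it, cut $Q$ into $S+1$ slabs in the $\eta$ direction, and let $\Gamma$ be the set of their corners. The densities of $\psi$ form an exponential family in $(\eta,\alpha')$. The log normalizer has second derivatives $O(D)$ in $\alpha'$ and $O((S+1)V)$ in $\eta$, with no cross terms between the two. On a slab, the log density is thus within $O(1)$ of an affine function of the parameter, and an affine function is largest at a corner. The probability of a configuration has logarithmic derivative $O(S\log n)$ in $A'$, so it varies over $Q$ by a factor $1+o(1)$. This proves (5.2).

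Fix $R\ge1$. Call the pair $(\lambda,Q)$ *central* if $|\lambda|\le R$ and $Q$ contains a point with $s,t\le R$. Let $G_3$ be the sum of $\sup_QM_\lambda$ over the noncentral pairs with $|\lambda|\le C_2\log^2D$.

There are at most $D^C$ such pairs, so the negligible terms in Proposition 1 sum to $o(1)$. By (5.2), the remaining contribution of a pair to the mass is at most

$$C_L\,(S+1)\,\rho^{S/8}\,\sup_Q\big\{e^{-cs^2/8}(1+t)^{-3/2}\big\}.$$

This is summable over all patterns and cells, with tails that are small uniformly in $D$. Hence

$$\lim_{R\to\infty}\ \limsup_{D\to\infty}\ \mathrm{mass}(G_3)=0. \tag{5.3}$$

### 5.3 Small Tables Do Not Improve the Fit

Fix $\lambda\neq\emptyset$, and let $(\lambda,Q)$ be central. Given $\psi$, let $F^0_\psi$ be the law of the corpus with no tables. Let $F_\psi$ be its law when the arrangement has the reference law. We first show that, uniformly on $Q$,

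$$\mathbb E\,\|F_\psi-F^0_\psi\|_1\to0. \tag{5.4}$$

The argument is a second moment calculation of the kind used in sparse detection (Ingster, 1997).

By exchangeability we may fix the topic assigned to each of the $S$ tables. Remove the tables one at a time, replacing their words by draws from $x_d=\theta_dB$. Consider the removal of a table with topic $b$, and condition on the locations of all the other tables. The law before removal has density

$$\frac1{D-S+1}\sum_d\sum_jg_j\,R_{dj}$$

with respect to the law after removal. Here $d$ ranges over the documents not chosen for the other tables, and $R_{dj}$ is the average of $\prod_{i\in I}b(w_{di})/x_d(w_{di})$ over the sets $I$ of $j$ positions.

Under the law after removal, the $R_{dj}$ have mean one and are independent across $d$. Put $\chi_d=\sum_vb_v^2/x_{dv}$. For independent uniform sets $I,I'$ of size $j$,

$$\mathbb E R_{dj}^2=\mathbb E\,\chi_d^{|I\cap I'|}\le(1+\chi_dj/n)^j\le e^{\chi_dj^2/n}.$$

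The first inequality holds because a convex function has no larger mean under hypergeometric than under binomial sampling (Hoeffding, 1963, Theorem 4).

For the pairs $(d,j)$ with $\chi_d\le\log n$ and $j\le N^*/\log^2n$, the bound is at most $D^{1/\log n}$. Together these pairs contribute $D^{-1/2+o(1)}$ to the $L_1$ distance. The other pairs contribute at most twice their total weight.

The sizes $j>N^*/\log^2n$ have $g$-probability $O(\log\log n/\log n)$. It remains to show that $P(\chi_d>\log n)\to0$. Put $\bar\beta_v=\sum_{k\le K_0}\beta_{kv}$. For $0<q<K_0\eta$, the formula for beta moments gives

$$\mathbb E\,\bar\beta_v^{-q}\le\prod_{k\le K_0}\mathbb E\,\beta_{kv}^{-q/K_0}\le CV^q. \tag{5.5}$$

On central cells $\eta\to\eta^0>1/K_0$, so (5.5) holds uniformly with $q=1$. Since $\mathbb E b_v^2\le C/V^2$, we get $\mathbb E\sum_vb_v^2/\bar\beta_v\le C$. Therefore $\chi_d\le(\min_k\theta_{dk})^{-1}\sum_vb_v^2/\bar\beta_v$ is bounded in probability, and (5.4) follows.

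Now $\mathbb E F^0_\psi(w)=m(\eta,\alpha')$. By Part 2 of Lemma 1,

$$M_\lambda(\eta,\alpha')\le\rho\,m(\eta,\alpha')+\mathbb E\,|F_\psi(w)-F^0_\psi(w)|+P_{\lambda,\eta,\alpha'}(w,\ \mathcal B),$$

where $\mathcal B$ is the event that the arrangement is not simple or has a heavy document. By (5.2), (5.4), Lemma 1 and Proposition 1, the suprema over $Q$ of the last two terms have mass $o(1)$.

For fixed $R$ there are boundedly many central pairs. So there is a function $G_4$ of mass $o(1)$ such that, for every central pair with $\lambda\ne\emptyset$,

$$M_\lambda(\eta,\alpha')\le\rho\,m(\eta,\alpha')+G_4\qquad\text{on }Q. \tag{5.6}$$

### 5.4 Completion of the Proof of Theorem 1

Put $\xi=(1-\rho)/4$. Consider the event that $w\in E$ and $G_i\le\xi\,m(h^0)$ for $i=1,\dots,4$. By (5.1), (5.3) and Proposition 1, its limiting probability can be made arbitrarily close to one by choosing first $L$ and then $R$. We work on this event.

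If $\alpha\in\mathcal R$, then $m(h)\le\xi\hat m$. This covers every $\alpha$ with fewer than $K_0$ nonzero coordinates.

Suppose that $\alpha\notin\mathcal R$. Central cells lie in $\mathcal H_{K_0}$ for large $D$, and $G_3$ bounds $M_\emptyset$ on the other cells. So $M_\emptyset\le\hat m$. For $1\le|\lambda|\le C_2\log^2D$, either (5.6) or the bound on $G_3$ gives $M_\lambda\le(\rho+\xi)\hat m$. Inserting these bounds and the bound on $G_2$ into (3.2), we obtain

$$m(h)\le\big\{P_h(S=0)+(\rho+2\xi)P_h(S\ge1)\big\}\hat m=\big\{1-2\xi P_h(S\ge1)\big\}\hat m .$$

By (3.3), $P_h(S\ge1)\ge1-e^{-caD\log n}$. This proves Part 1. In particular $m(h)<\hat m$ whenever $a>0$, which proves Part 2.

Finally, if $a=0$ and $(\eta,\alpha')$ lies in a noncentral cell, then $m(h)\le G_3<\hat m$. So every maximizer lies in a central cell, which proves Part 3. $\square$

## 6 Discussion

Under C1–C3, maximizing the marginal likelihood over the hyperparameter is a consistent model selection procedure in the strict sense. Two features of LDA make this possible. The topics are integrated out, so a surplus topic cannot be tuned to imitate the true ones without an exponential cost in $V$. And a Dirichlet prior with a small parameter occasionally gives its topic a large share of a document, which a long document would reveal.

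We have not treated the window $n=(\log D)^{1+o(1)}$, a growing $K_0$, unequal document lengths, or corpora that are not generated by the model. In the proof of Theorem 1, the condition $K_0\eta^0>1$ is used only through (5.5). Without it, very rare words may reveal smaller tables, and we do not know whether the conclusion changes.

The theorems concern the exact maximizer and do not provide an algorithm for finding it. The importance sampling scheme of George and Doss (2018) is designed for strictly positive $\alpha$. Theorem 1 gives a reason to extend such schemes to the boundary.

## Appendix

### A.1 Two Identifiability Lemmas

**Lemma 2** *There is an $\epsilon>0$, independent of $V$, with the following property. Let $\beta$ and $\hat B$ be regular, with $J$ and $K_0$ rows. Let $\alpha\in[0,\infty)^J$ be sorted, with sum in $[A_L/2,2A_U]$. If $\Delta(\mathcal P(\alpha,\beta),\mathcal P(\alpha^0,\hat B))\le3\epsilon$, then $\|\alpha-\alpha^0\|_1\le\epsilon_0$, and the rows of $\hat B$, in some order, are within $\ell_1$ distance $\delta\delta'$ of $\beta_1,\dots,\beta_{K_0}$.*

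**Proof** Otherwise there is a sequence of counterexamples along which $\Delta\to0$. Consider the compact convex sets

$$\{(\beta f,\hat Bf):f\in[0,1]^V\}\subset[0,1]^{J+K_0}.$$

Along a subsequence, these converge in Hausdorff distance to a convex set $F$ containing $0$, and $\alpha\to\alpha^\infty$.

Regard the coordinates as linear functionals $b_1,\dots,b_J,\hat b_1,\dots,\hat b_{K_0}$ on the span of $F$. The matrices $(\varphi_{\beta_k}(\beta_l))_{k,l}$ are diagonally dominant with a fixed margin, so the $b_k$ are affinely independent. The same holds for the $\hat b_k$.

Let $\theta\sim\mathrm{Dir}(\alpha^\infty)$ and $\hat\theta\sim\mathrm{Dir}(\alpha^0)$. The random functionals $\sum\theta_kb_k$ and $\sum\hat\theta_k\hat b_k$ have the same law at each point of $F$. Since $F$ has nonempty interior in its span, all their moments agree, and they have the same law.

Their supports are simplices, so the vertices and the Dirichlet parameters agree up to order. Thus $\alpha^\infty=\alpha^0$, and after reordering $\hat B$ we have $b_k=\hat b_k$ for $k\le K_0$. The latter says that $\|\beta_k-\hat\beta_k\|_1\to0$. This is a contradiction. $\square$

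Identification from Dirichlet moments is well established; see Anandkumar et al. (2012), Do et al. (2025) and Jiang (2026). We need a version with unknown total mass that includes $K_0=2$.

**Lemma 3** *Let $\alpha$ range over a compact subset of $(0,\infty)^{K_0}$, and let $y\in\mathcal Y$. Let $\tilde\alpha\in[0,\infty)^{K_0}$ have sum in $[A_L/2,2A_U]$, and let $\tilde y\in([-1,1]^r)^{K_0}$. Then, after a relabelling of $(\tilde\alpha,\tilde y)$,*

$$\|(\alpha,y)-(\tilde\alpha,\tilde y)\|\le C\,\|T(\alpha,y)-T(\tilde\alpha,\tilde y)\| .$$

**Proof** By compactness, it suffices to show that $T(\alpha,y)$ determines $(\alpha,y)$ up to labels and that $T$ has an injective differential at $(\alpha,y)$.

Put $X=\sum\theta_ky_k$, and let $Z$ equal $y_k$ with probability $p_k=\alpha_k/A$. The covariance of $X$ is nonsingular. So any parameter with the same $T$ also has positive weights and affinely independent points. The means of $X$ and $Z$ agree, and in every direction their central moments satisfy

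$$\mu_2(X)=\frac{\mu_2(Z)}{A+1},\qquad\mu_3(X)=\frac{2\mu_3(Z)}{(A+1)_2},\qquad\mu_4(X)=\frac{6\mu_4(Z)+3A\mu_2(Z)^2}{(A+1)_3}. \tag{A.1}$$

We use the skewness $\kappa_3$ and kurtosis $\kappa_4$ of Mardia (1970). After a random vector is standardized, these are the squared norm of its third moment tensor and the fourth moment of its norm.

The constant $1$ and the coordinates of the standardized $Z$ form an orthonormal basis of $L_2(p)$. So the standardized points have inner products $1\{k=l\}/p_k-1$. This gives

$$\kappa_3(Z)=\sum_kp_k^{-1}-3K_0+2,\qquad\kappa_4(Z)=\kappa_3(Z)+r.$$

Substituting in (A.1), we find

$$\kappa_4(X)=\frac32\cdot\frac{A+2}{A+3}\,\kappa_3(X)+r\cdot\frac{A+1}{A+3}\cdot\frac{6+(r+2)A}{A+2}.$$

For fixed $\kappa_3(X)\ge0$, the right side has a strictly positive derivative in $A$. Hence $T$ determines $A$ smoothly. By (A.1), it then determines smoothly the moments of $Z$ up to order four.

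Let $l_1,\dots,l_{K_0}$ be the barycentric coordinates for $y$. The nonnegative quartic $\sum_{j\ne k}l_j^2l_k^2$ vanishes exactly at the $y_k$. So these moments determine the support of $Z$, and the mean then determines $p$.

Finally, suppose that a tangent vector $(\dot p,\dot y)$ leaves the moments unchanged to first order. Testing with $l_k^2l$, where $l$ is affine and vanishes at $y_k$, gives $\dot y_k=0$. Testing with $l_k$ then gives $\dot p_k=0$. $\square$

### A.2 Proof of Proposition 1

**Choice of $J$** Fix $f\in[0,1]^V$ and the topics. Call topic $k$ *low* if $f\cdot(\beta_k-u)\le\gamma_0/4$, and let $a_f$ be the sum of the $\alpha_k$ over low topics.

Under $P_h$, the proportion that a document assigns to low topics is $\mathrm{Beta}(a_f,A-a_f)$. From the beta density, it exceeds $1-\gamma_0/4$ with probability at least $ca_f$. In that case Chebyshev's inequality gives $f\cdot(\hat x_d-u)<3\gamma_0/4$ with conditional probability at least $1/2$. Therefore

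$$P_h\big(f\cdot(\hat x_d-u)\ge3\gamma_0/4\text{ for all }d>D/2\ \big|\ \beta\big)\le e^{-cDa_f}. \tag{A.2}$$

Next, let $I_k$ be independent indicators with $P(I_k=0)\le e^{-c'V}$. We may assume that $c\le c'/2$. With $x=\min(D\alpha_k,V)$,

$$\mathbb E\,e^{-cD\alpha_kI_k}\le e^{-cx}\{1+e^{-c'V}(e^{cx}-1)\}\le e^{-cx/2}.$$

Consequently

$$\mathbb E\exp\Big(-cD\sum_{k>K_0}\alpha_kI_k\Big)\le e^{-c\Phi(\alpha)/2}. \tag{A.3}$$

By (4.1), this applies to the indicators of being low. Round $\hat f$ to a grid of mesh $\gamma_0/8$, which has at most $e^{CV}$ points. Then E2, (A.2) and (A.3) give $P_h(E)\le\exp\{CV-c\Phi(\alpha)\}$. Only the fact that $\hat f\in[0,1]^V$ was used, so these constants do not depend on $J$.

Take an integer $J_0\ge2C/c$ and put $J=K_0+J_0$. Both assertions of Part 2 then hold when $\Phi(\alpha)>J_0V$.

**Recovery of the Main Topics** Say that $\hat B$ *matches* if the main matrix $B$ is regular and the rows of $\hat B$, in some order, are within $\ell_1$ distance $\delta\delta'$ of those of $B$.

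Under $P_h$, given the topics,

$$P\big(\Delta(\hat P,\mathcal P(\alpha,\beta))>\epsilon\big)\le e^{-cD}.$$

To see this, apply Hoeffding's inequality over a grid of $e^{CV}$ vectors $f$ and a finite net of 1-Lipschitz functions on $[0,1]$ vanishing at zero. Sampling the words creates a bias of $O(n^{-1/2})$, and $V=o(D)$.

If $\Phi(\alpha)\le J_0V$, then $\sum_{k>J}\alpha_k\le J_0V/D\to0$. Deleting these topics changes $\mathcal P(\alpha,\beta)$ by $o(1)$ in $\Delta$. So Lemma 2 shows that, outside an event of probability $Ce^{-cV}$, E1 implies that $\hat B$ matches and that $\|\alpha'-\alpha^0\|_1\le\epsilon_0$.

Under the laws in Part 3, the corpus can be coupled with one from $P_{(\eta,\alpha')}$ so that they differ in at most $S$ documents. This changes $\hat P$ by $O(S/D)$. So there too, outside an event of probability $Ce^{-cV}$, E1 implies that $\hat B$ matches.

We record the consequences of matching. If $\|b-\hat b\|_1\le\delta\delta'$, then $\min(Vb_v,1)$ and $\min(V\hat b_v,1)$ differ by more than $\delta$ on at most $\delta'V$ words. Hence $|\varphi_b(x)-\varphi_{\hat b}(x)|\le3\delta$ for diffuse $x$.

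Call a surplus topic $b$ *ordinary* if it is diffuse and $\|\varphi_B(b)\|_\infty\le\delta$. Given $B$, the surplus topics are ordinary independently, each with probability at least $1-e^{-cV}$. If $\hat B$ matches, then up to the labelling of the main topics,

$$\|\varphi_{\hat B}(\beta_k)-d_ke_k\|_\infty\le4\delta\ \text{ with }d_k\ge\gamma,\qquad\|\varphi_{\hat B}(b)\|_\infty\le4\delta. \tag{A.4}$$

Here $e_k$ is the $k$th unit vector, and $b$ is any convex combination of ordinary topics. It follows that the matrix with rows $\varphi_{\hat B}(\beta_k)-\varphi_{\hat B}(b)$ has smallest singular value at least $\gamma/2$. In the same way, $y=(Y(\beta_k))_{k\le K_0}$ belongs to $\mathcal Y$.

**Proof of Part 2** We may assume that $\Phi(\alpha)\le J_0V$, and the second assertion has just been shown. For the first, condition on the topics and the training block. If $\hat B$ matches, then by (A.4) every ordinary topic is low for $\hat f$. Apply (A.2), and then apply (A.3) conditionally on $B$. This gives

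$$P_h(E)\le Ce^{-cV}+e^{-c\Phi(\alpha)},$$

which suffices because $\Phi(\alpha)\le J_0V$. $\square$

**Proof of Part 3** We treat the three bounds in turn.

*Heavy documents.* Given $\psi$ and the configuration, all words are independent. By Hoeffding's inequality, outside an event of probability $CD\exp(-c\log D\log n)$, every $\varphi_{\hat B}(\hat x_d)$ is within $\tau$ of its mean given these variables and the training block.

Outside further events of negligible probability, the following also hold.

- The matrix $\hat B$ matches if E1 holds, and all surplus topics are ordinary.
- For each $k$, some document without tables has $\theta_{dk}\ge3/4$.
- Each heavy document has at least $N^*/4$ surplus words in its second half.

The last statement holds because the positions are uniform and $N^*/\log D\to\infty$.

Suppose now that $w\in E$ and that document $d$ is heavy. Let $l(x)$ be the signed distance from $\varphi_{\hat B}(x)$ to the hyperplane in E3. Take the $k\le K_0$ that maximizes $|l(\beta_k)|$. A document without tables that gives weight at least $3/4$ to topic $k$ shows that $|l(\beta_k)|\le4\tau$.

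The conditional mean of $\hat x_d$ is $(1-\nu)\theta_dB+\nu b$, where $\nu\ge N^*/(4n)$ and $b$ is a convex combination of ordinary topics. Thus

$$|l(b)|\le6\tau/\nu\le24(\log n)^{-1/2}.$$

So $l(\beta_j)-l(b)\to0$ for all $j\le K_0$. The signed distance has a unit gradient, so this contradicts the singular value bound following (A.4). This proves the first assertion of Part 3. Lemma 1 then gives the bound $\rho^S$.

*The bound in $s$.* Condition on the topics, the configuration and the training block, and suppose that $\hat B$ matches. All but at most $S$ of the terms in $\hat T$ are independent and bounded, with mean $T(\alpha',y)$. By Lemma 3, E4 forces

$$\|\hat T-T(\alpha',y)\|\ge(cs-L)D^{-1/2}.$$

Since $S=o(D^{1/2})$, Hoeffding's inequality bounds the probability of this event by $C_Le^{-cs^2}$.

*The bound in $t$.* We claim that

$$\mathbb E\,\{W-\omega(\eta,\alpha')\}^2\le C/V. \tag{A.5}$$

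First let $S=0$. Given $B$, the first words are independent draws from $\mu=\alpha'B/A'$, and $W=VD^{-2}\sum_{d\ne d'}1\{w_{d1}=w_{d'1}\}$. Its conditional mean is $(1-1/D)V\|\mu\|_2^2$. Its conditional variance is at most $CV^2(\|\mu\|_2^2/D^2+\|\mu\|_3^3/D)$, which has expectation $O(1/D)$.

Each mixed moment of fixed order of the variables $V\beta_{kv}$ is $1+O(1/V)$ times the corresponding moment of independent $\mathrm{Gamma}(\eta)/\eta$ variables. So $V\|\mu\|_2^2$ has mean $\omega(\eta,\alpha')+O(1/V)$ and variance $O(1/V)$. This proves (A.5) for $S=0$.

Changing $S$ first words changes $W$ by at most $4VSD^{-1}\max_v\hat\mu_v+4VS^2/D^2$. Since $\mathbb E\sum_v(V\hat\mu_v)^4\le CV$, this has second moment $o(1/V)$. So (A.5) holds in general.

Finally,

$$|\omega(\eta,\alpha')-\omega(\eta^0,\alpha^0)|\ge(ct-Cs)V^{-1/2}.$$

If $s\le ct/(2C)$, then Chebyshev's inequality and (A.5) bound the probability of E5 by $C_L(1+t)^{-2}$. Otherwise the bound in $s$ already implies the bound in $t$. $\square$

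**Proof of Part 1** With probability tending to one, the true topic matrix satisfies the requirement in E1, and $\hat B$ matches. The points $\varphi_{\hat B}(\theta_dB)$ lie in the affine hull of $K_0$ points, and so in a hyperplane. By (A.4), their coordinate averages are at least $\gamma/K_0-4\delta>3\gamma_0/2$. The Hoeffding bound used above gives E2 and E3. By Chebyshev's inequality, E4 and E5 each fail with probability at most $C/L^2+o(1)$. $\square$

### A.3 Proof of Theorem 2

We show that, with probability at least $1/2-o(1)$, the derivative of $\log m$ in a new coordinate is positive at every maximizer over $\mathcal H_{K_0}$.

Fix $q\in(2,3)$ with $q-1<K_0\eta^0$. We condition on the true topic matrix $B^0$. With probability tending to one, it is regular and its entries are at least $V^{-C}=D^{-o(1)}$. By (5.5), we may also assume that

$$\Big\{\sum_v\bar\beta_v\big(1+1/(V\bar\beta_v)\big)^q\Big\}^n\le D^{o(1)}. \tag{A.6}$$

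Write $\vartheta=(\alpha,B)$ for a parameter with $K_0$ topics, $p_\vartheta$ for the law of one document, and $\vartheta^0=(\alpha^0,B^0)$. Let $\pi_\eta$ be the prior density of $B$.

**Concentration of the Posterior** Define $Y$ with $B^0$ in place of $\hat B$. By Lemma 3, the law of the first four words determines $\alpha$ and $y=(Y(\beta_k))_k$ up to labels, with a Lipschitz bound at $\vartheta^0$.

Let $\bar Y$ be the square matrix with rows $(1,y_k)$. The expected outer product of $(1,Y(w_1))$ and the indicator vector of $w_2$ is $\bar Y^\top\,\mathbb E[\theta^\top\theta]\,B$. The factor in front of $B$ is Lipschitz in $(\alpha,y)$ and has a bounded inverse at the truth. Hence, after relabelling,

$$\|\vartheta-\vartheta^0\|_1\le C\,\|p_\vartheta-p_{\vartheta^0}\|_1. \tag{A.7}$$

Put $\varrho=VD^{-1/2}\log D$. Round all coordinates of $\vartheta$ up to multiples of $1/(nDV)$ and renormalize the topics. This produces one of at most $e^{CV\log D}$ points $\vartheta^+$, within $O(1/D)$ of $\vartheta$, such that $p_\vartheta\le e^{C/D}p_{\vartheta^+}$.

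Apply Markov's inequality to the square root of the likelihood ratio at each such point, using (A.7) to bound the Hellinger affinity. With probability tending to one, the likelihood ratio of $\vartheta$ to $\vartheta^0$ is at most $e^{-cD\varrho^2}$ whenever every relabelling of $\vartheta$ is more than $\varrho$ from $\vartheta^0$.

On the other hand, consider the matrices whose entries are within a factor $1\pm1/(nD)$ of those of $B^0$. They have prior probability at least $e^{-CV\log D}$. For $\alpha=\alpha^0$, their likelihood ratio is at least $1/4$.

Let $(\hat\eta,\hat\alpha)$ be any maximizer over $\mathcal H_{K_0}$. We have $m(\hat\eta,\hat\alpha)\ge m(h^0)$ and $D\varrho^2\gg V\log D$. So the posterior at this maximizer gives negligible probability to $\|(\hat\alpha,B)-\vartheta^0\|_1>\varrho$. Only one labelling is involved, because the $\alpha^0_k$ are distinct. In particular $\hat\alpha$ is an interior point.

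Let $\eta^*$ maximize $\pi_\eta(B^0)$ over $[\eta_L,\eta_U]$. The function $\eta\mapsto\log\pi_\eta(B^0)$ has second derivative at most $-c$. For $\|B-B^0\|_1\le\varrho$ we therefore have

$$\log\frac{\pi_{\eta^*}(B)}{\pi_{\hat\eta}(B)}\ge c(\hat\eta-\eta^*)^2-|\hat\eta-\eta^*|\,\varrho D^{o(1)} .$$

Since $m(\eta^*,\hat\alpha)\le m(\hat\eta,\hat\alpha)$, this gives $|\hat\eta-\eta^*|\le D^{-1/2+o(1)}$.

**The Derivative in a New Coordinate** By (3.1),

$$\partial_a\log m(\hat\eta,\hat\alpha,a)\big|_{a=0}=\mathbb E_{\rm post}\sum_ds(w_d;\hat\alpha,B,\hat\eta),\qquad s=\frac{p^+}{p_\vartheta}-\sum_{i=0}^{n-1}\frac1{A+i}.$$

Here, for a document $x$ and a topic $b$ drawn from the prior with parameter $\eta$,

$$p^+(x)=\sum_{\emptyset\ne I\subset\{1,\dots,n\}}\frac{(|I|-1)!\,(A)_{n-|I|}}{(A)_n}\ \mathbb E\Big[\prod_{i\in I}b_{x_i}\Big]\,p_\vartheta(x_{I^c}).$$

The score $s$ has mean zero under $p_\vartheta$ for every $\eta$.

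At $\vartheta^0$ we have $c^n\prod_i\bar\beta_{x_i}\le p_{\vartheta^0}(x)\le\prod_i\bar\beta_{x_i}$. Also $\mathbb E\prod_{i\in I}b_{x_i}\le(Cn/V)^{|I|}$, so that $p^+(x)\le(Cn)^n\prod_i(\bar\beta_{x_i}+1/V)$. Together with (A.6) and $n\log n=o(\log D)$, these bounds give

$$\mathbb E_{\vartheta^0}\,(p^+/p_{\vartheta^0})^q\le D^{o(1)}. \tag{A.8}$$

Let $g=\nabla_\vartheta\log p_\vartheta$, taken along the product of the simplices in the $B$ coordinates. Let $v\cdot g$ be the $L_2$ projection of $s$ onto the span of these scores at $(\vartheta^0,\eta^*)$. Differentiating (A.7) bounds the Fisher information from below, so $\|v\|_1\le D^{o(1)}$. Keeping $v$ fixed, put $\tilde s=s-v\cdot g$ for all $(\vartheta,\eta)$.

Let $\zeta(B)$ be a cutoff with Lipschitz constant $1/\varrho$, equal to one within $\varrho$ of $B^0$ and to zero beyond $2\varrho$. Since $s\ge-Cn$, the derivative is at least $\mathbb E_{\rm post}[\zeta\sum_ds]$ minus a negligible term. We claim that

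$$\Big|\mathbb E_{\rm post}\Big[\zeta\sum_dv\cdot g\Big]\Big|\le D^{o(1)} .$$

For the $\alpha$ coordinates, this follows from stationarity of $\hat\alpha$ and the bound $Cn$ on those scores. For the $B$ coordinates, integration by parts turns the expectation into $-\mathbb E_{\rm post}[\zeta\,\partial_v\log\pi_{\hat\eta}+\partial_v\zeta]$. The first term is at most $D^{o(1)}$ in absolute value, and the second is negligible.

It remains to treat $\sum_d\tilde s$. Both $p_\vartheta$ and $p^+$ are sums of positive terms. Within $D^{-1/3}$ of $(\vartheta^0,\eta^*)$, the logarithms of these terms have derivatives of orders one to three bounded by $D^{o(1)}$. So on this neighborhood, $\tilde s$ and its first two derivatives are bounded by $D^{o(1)}(1+p^+/p_{\vartheta^0})$, with the ratio evaluated at the center.

Differentiate the identity $\mathbb E_\vartheta\tilde s=0$ and use the orthogonality of $\tilde s$ and $g$. This shows that the gradient of $\tilde s$ in $(\vartheta,\eta)$ has mean zero at the center. The dimension is $D^{o(1)}$. By (A.8), with probability tending to one, the summed gradient is at most $D^{1/2+o(1)}$, and the summed second derivatives are at most $D^{1+o(1)}$ throughout the neighborhood. Taylor's theorem now gives, simultaneously for all the maximizers,

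$$\partial_a\log m(\hat\eta,\hat\alpha,a)\big|_{a=0}\ge\sum_d\tilde s(w_d;\vartheta^0,\eta^*)-D^{o(1)}. \tag{A.9}$$

**The Sign of the Derivative** By regularity of $B^0$, there is a bounded function of the form $f=1-\sum_kc_k\varphi_{\beta_k^0}$ on the vocabulary with $f\cdot\beta^0_k=0$ for all $k$ and $f\cdot u=1$.

The mean of $f(w_1)f(w_2)$ under $p_\vartheta$ is $\mathbb E(f\cdot\theta B)^2$, which vanishes to second order at $\vartheta^0$. So this statistic is orthogonal to $g$. Its covariance with $s$ is the derivative of its mean in $a$, namely $\mathbb E(f\cdot b)^2/\{A(A+1)\}$, which is at least $c$. Hence $\operatorname{Var}\tilde s\ge c$.

By (A.8) and Lyapunov's central limit theorem, the sum in (A.9) exceeds $D^{1/4}$ with probability tending to $1/2$. When it does, adding a small positive coordinate gives a point of $\mathcal H_{K_0+1}$ with $m>\hat m$. Then for every $K>K_0$, no maximizer over $\mathcal H_K$ can have $K_0$ or fewer nonzero coordinates. $\square$
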